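# High-dimensional logistic regression with missing data: Sharp rates, fluctuations, and the limits of universality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ridge-regularized logistic regression on imputed or noisy covariates obeys the same asymptotic formulas as in a Gaussian error-in-variables model. Verchand and Montanari proved this for sub-Gaussian designs and coefficient vectors with $\|\theta_0\|_\infty\lesssim n^{1/6-\tau}$. We determine how accurate these formulas are for every $\theta_0$. The worst-case error over their universality class has exact order $n^{-1/2}+\omega$, where $\omega=\|\theta_0\|_4^4/\|\theta_0\|_2^4$. We also show that the fluctuations are universal: they satisfy a central limit theorem along the regularization path, with an explicit, nondegenerate covariance. This limit theorem, centered at the Gaussian formulas, holds throughout the class if and only if $\sqrt n\,\omega\to0$. In particular it holds when $\|\theta_0\|_\infty=o(n^{1/4})$, and the exponent $1/4$ is optimal.

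## 1 Introduction

Imputation generally produces non-Gaussian covariates, even from Gaussian data. Exact Gaussian asymptotics therefore apply to imputed data only through a universality theorem. Verchand and Montanari [VM24] proved such a theorem for ridge-regularized logistic regression and used it to compare imputation strategies.

Their theorem is a law of large numbers for well-spread coefficient vectors. It does not determine how close the estimator is to its Gaussian prediction, how much spread is needed, or whether the remaining error is itself universal. We answer these three questions in their model.

### 1.1 Problem set-up

Let $\mathbf X,\mathbf Z\in\mathbb R^{n\times p}$ have rows $x_i,z_i$. The first matrix generates the labels and the second is used for fitting.

**Definition 1** (Universality class [VM24]). The pair $(\mathbf X,\mathbf Z)$ is in the $(\alpha_c,\alpha_2)$-universality class if the pairs $(X_{ij},Z_{ij})$ are independent and centered, and
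$$\mathbb EX_{ij}^2=\frac1p,\qquad \mathbb EZ_{ij}^2=\frac{\alpha_2}p,\qquad \mathbb EX_{ij}Z_{ij}=\frac{\alpha_c}p,\qquad \|X_{ij}\|_{\psi_2}\vee\|Z_{ij}\|_{\psi_2}\le\frac{K_3}{\sqrt p}.$$

Suppose, for example, that entries are observed independently with probability $\alpha$. Imputing zeros gives $(\alpha_c,\alpha_2)=(\alpha,\alpha)$, and imputing fresh draws gives $(\alpha,1)$.

Put $\rho(t)=\log(1+e^t)$. Given $(\mathbf X,\mathbf Z)$, the labels $y_i\in\{\pm1\}$ are independent, and $y_i=1$ with probability $\rho'(\langle x_i,\theta_0\rangle)$. The estimator is
$$\hat\theta(\lambda)=\arg\min_\theta\Big\{\frac1n\sum_{i=1}^n\rho(-y_i\langle z_i,\theta\rangle)+\frac\lambda{2p}\|\theta\|_2^2\Big\}.$$
With $R=\|\theta_0\|_2/\sqrt p$, we track its components orthogonal and parallel to $\theta_0$:
$$\vartheta_n(\lambda)=\big(\sigma(\hat\theta(\lambda)),\,\xi(\hat\theta(\lambda))\big),\qquad \sigma(\theta)=\frac{\|P^\perp_{\theta_0}\theta\|_2}{\sqrt p},\qquad \xi(\theta)=\frac{\langle\theta,\theta_0\rangle}{R^2p}.$$
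This pair determines the estimation error and the angle error. We measure the concentration of the ground truth by
$$\omega=\|\theta_0\|_4^4/\|\theta_0\|_2^4\in[1/p,1].$$

### 1.2 A motivating example

Let $n\asymp p$, and let $\theta_0$ have $k$ equal nonzero entries, so that $\omega=1/k$. Theorem 1 of [VM24] applies when $k\gtrsim n^{2/3+2\tau}$ for some $\tau\in(0,1/6)$. Its proof gives accuracy $n^{-\tau/12}$, which is never better than $n^{-1/72}$.

Our results show that the worst-case error has order $n^{-1/2}+1/k$. The Gaussian formulas are thus consistent throughout the class exactly when $k\to\infty$. They are also correct on the scale of the fluctuations exactly when $k/\sqrt n\to\infty$.

### 1.3 Contributions and paper outline

**The sharp rate.** With no spread assumption, $\vartheta_n$ has bias $O(\omega)$ and error $O(n^{-1/2}+\omega)$, uniformly in $\lambda$ and without logarithmic factors.

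**Universal fluctuations.** The process $\sqrt n(\vartheta_n-\mathbb E\vartheta_n)$ has a Gaussian limit whenever $\omega\to0$. The limit depends on the distribution of the entries only through $(\alpha_c,\alpha_2)$.

**A matching converse.** One fixed design in the class has bias at least $c\omega-C/n$ for every $\theta_0$. This yields necessary and sufficient conditions for both levels of universality.

Section 2 states the results, Section 3 proves them, and Section 4 discusses their scope. The supporting lemmas are proved in the appendices.

### 1.4 Related work

**Exact asymptotics and universality.** The Gaussian theory of logistic regression is developed in [SC19, SAH19]. For Gaussian error-in-variables data, [VM24, Proposition 1] bounds the error of $\vartheta_n$ by $n^{-1/4}$, up to logarithms. First-order universality is studied in [MS22, HS23, MHA25], and non-Gaussian first-order formulas are obtained in [YLTL26, ZLTL26]. The qualitative role of delocalization is familiar from these works. Our contribution is the exact rate, its converse, and universality at the scale $n^{-1/2}$.

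**Fluctuations.** Louart [Lou26] proves asymptotic normality for linear functionals of regularized M-estimators, standardized by their own mean and variance. That theorem assumes a Poincaré inequality, a uniformly convex loss, and a variance lower bound. It therefore covers neither the logistic loss nor discrete entries.

Park and Lee [PL26] prove a central limit theorem for the difference between the estimated and realized loss of the unpenalized logistic fit. Their design is Gaussian except for coordinates that are bounded in number or carry no signal. Related limit theorems for spin glasses and perceptrons with Gaussian disorder appear in [GT02, ST02, Tin05]. The negative term in our covariance has an analogue in [GT02].

**Techniques.** We use leave-one-out approximations as in [EK18, SC19]; a second-order expansion also appears in [Lou26]. Other borrowed ideas are Lindeberg replacement [Cha06], differentiation of a perturbed minimum [MN17], convexification in $L^2$ [MRSY19], and resampling to compute conditional variances [Cha08]. The contraction in Lemma 5 is an analogue of the one found for overlapping subsamples in [BK24].

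### 1.5 Notation

Unmarked norms are Euclidean or operator norms. Unless stated otherwise, constants depend only on $K_3$ and the constants $K_1,K_2$ below.

We write $X\prec r$, or $X=O_\prec(r)$, if $\|X\|_{L^\nu}\le C_\nu r$ for every $\nu\ge1$, uniformly over all indices and parameters. Such bounds can be added and multiplied, by the inequalities of Minkowski and Hölder. A smooth function is *regular* if it and all its derivatives have polynomial growth.

## 2 Main results

### 2.1 The asymptotic loss and covariance

**Assumption 1** (Parameter regularity). The numbers $\lambda$, $\delta=n/p$, $R$, $\alpha_c$, $\alpha_2$ lie in $[K_1,K_2]$, where $0<K_1<K_2$. Moreover, $\varrho:=\alpha_c/\sqrt{\alpha_2}\le1$.

**Definition 2** (Asymptotic loss [VM24]). Let $(g,Z_1)$ be standard normal with correlation $\varrho$, and let $Z_2$ be an independent standard normal. Given these variables, let $Y=y\in\{\pm1\}$ with probability $\rho'(yRg)$. Set
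$$\mathsf M(\sigma,\xi,\gamma)=\min_{t\in\mathbb R}\Big\{\rho(-Yt)+\frac\gamma2\big(t-\sqrt{\alpha_2}(\xi RZ_1+\sigma Z_2)\big)^2\Big\},$$
$$L(\sigma,\xi,\gamma)=\frac{\lambda(\sigma^2+\xi^2R^2)}2-\frac{\alpha_2\gamma\sigma^2}{2\delta}+\mathbb E\,\mathsf M(\sigma,\xi,\gamma).$$
Let $\vartheta_\star(\lambda)=(\sigma_\star,\xi_\star)$ minimize $\sup_{\gamma>0}L$ over $\sigma\ge0$ and $\xi\in\mathbb R$. Let $\gamma_\star$ be the corresponding maximizer.

Appendix A shows that this triple is unique and that $\nabla^2L$ is invertible there.

**Definition 3** (Asymptotic covariance). Evaluating all derivatives at $(\sigma_\star,\xi_\star,\gamma_\star)$, put
$$H=\nabla^2L,\qquad \Sigma=\operatorname{Cov}(\nabla\mathsf M)-\frac{\alpha_2^2}{2\delta}\nabla(\gamma\sigma^2)\nabla(\gamma\sigma^2)^\top.$$
Let $V(\lambda)$ be the upper-left $2\times2$ block of $H^{-1}\Sigma H^{-1}$.

In limit statements, $(\alpha_c,\alpha_2,R)$ is fixed and $n/p\to\delta_\infty$. The centering $\vartheta_\star$ uses the actual ratio $n/p$, whereas limiting covariances use $\delta_\infty$. Suprema in $\lambda$ are over $[K_1,K_2]$.

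### 2.2 Universality of the error and its fluctuations

**Theorem 1.** *Under Assumption 1, let $(\mathbf X,\mathbf Z)$ be in the $(\alpha_c,\alpha_2)$-universality class, and let $\theta_0$ be any vector of norm $R\sqrt p$.*

*(a) For every $\nu\ge1$,*
$$\sup_\lambda\|\mathbb E\vartheta_n(\lambda)-\vartheta_\star(\lambda)\|\le C\omega,\qquad \Big(\mathbb E\sup_\lambda\|\vartheta_n(\lambda)-\vartheta_\star(\lambda)\|^\nu\Big)^{1/\nu}\le C_\nu\big(n^{-1/2}+\omega\big).$$

*(b) If $\omega\to0$, then $\sqrt n(\vartheta_n-\mathbb E\vartheta_n)\Rightarrow W$ in $C([K_1,K_2];\mathbb R^2)$. Here $W$ is a centered Gaussian process whose law depends only on $(\alpha_c,\alpha_2,R,\delta_\infty)$. If $\sqrt n\,\omega\to0$, then also*
$$\sqrt n(\vartheta_n-\vartheta_\star)\Rightarrow W.\tag{1}$$

*(c) The covariance of $W(\lambda)$ is $V(\lambda)$, and it is positive definite.*

The covariance across different values of $\lambda$ is determined by (14) and (15) below.

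Since $\omega\le\|\theta_0\|_\infty^2/(R^2p)$, the limit (1) holds whenever $\|\theta_0\|_\infty=o(n^{1/4})$. This includes every case of [VM24, Theorem 1]. By the delta method, smooth functions of $\vartheta_n$, such as the angle error, are also asymptotically normal.

The entries need not be symmetric or identically distributed. One might expect their third moments to cause a bias of order $n^{-1/2}$. That term cancels because negating both the covariates and the label leaves the logistic likelihood and the loss unchanged.

### 2.3 A matching converse

For $\beta\in[0,1/2]$, the *$\beta$-mixture design* has i.i.d. entries
$$(X_{ij},Z_{ij})=\sqrt{(1+\beta\iota_{ij})/p}\;\big(g_{ij},\sqrt{\alpha_2}\,g'_{ij}\big).$$
Here $\iota_{ij}$ is a uniform sign, independent of the standard normal pair $(g_{ij},g'_{ij})$ of correlation $\varrho$. This design satisfies Definition 1 with $K_3=2\max(1,\sqrt{\alpha_2})$.

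**Theorem 2.** *Under Assumption 1, there are $\beta\in(0,1/2]$, $\lambda_0\in[K_1,K_2]$ and $c,C>0$, depending on the fixed parameters, with the following property. Under the $\beta$-mixture design, for all large $n$ and every $\theta_0$ of norm $R\sqrt p$,*
$$\|\mathbb E\vartheta_n(\lambda_0)-\vartheta_\star(\lambda_0)\|\ge c\,\omega-C/n.$$

**Corollary 1.** *Suppose Assumption 1 holds and $K_3\ge2\max(1,\sqrt{\alpha_2})$.*

*(a) For large $n$, with constants independent of $n$ and $\theta_0$,*
$$\sup_{(\mathbf X,\mathbf Z)\text{ in the class}}\mathbb E\sup_\lambda\|\vartheta_n(\lambda)-\vartheta_\star(\lambda)\|\asymp n^{-1/2}+\omega.$$

*(b) We have $\sup_\lambda\|\vartheta_n-\vartheta_\star\|\to0$ in probability for every sequence of designs in the class if and only if $\|\theta_0\|_\infty=o(n^{1/2})$.*

*(c) The limit (1) holds for every sequence of designs in the class if and only if $\|\theta_0\|_4=o(n^{3/8})$.*

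## 3 Proofs

### 3.1 Preliminaries

**Rescaling.** Put
$$\bar x_i=\sqrt p\,x_i,\qquad \bar z_i=\sqrt{p/\alpha_2}\,z_i,\qquad a_i=y_i\bar z_i,\qquad u=\theta_0/\|\theta_0\|,\qquad \ell(t)=\rho(-t).$$
Let $A$ have rows $a_i$. Write $\epsilon_n=\sqrt{\omega/n}$, so that $1/n\lesssim\epsilon_n\lesssim\min(\omega,n^{-1/2})$.

For $b=(\eta,h)$ in $\mathcal B=[K_1/(2K_2),2K_2/K_1]\times[-1,1]$, consider
$$\mathcal F(w)=\frac1n\sum_i\ell(a_i^\top w)+\frac\eta2\|w\|^2-h\,u^\top w.$$
Denote its minimizer by $\hat w$ and its minimum by $F(b)$. Set
$$G=\nabla^2\mathcal F(\hat w)^{-1},\qquad \hat v=(\hat\mu,\hat q,\hat\kappa)=\big(u^\top\hat w,\ \|\hat w\|^2,\ \operatorname{tr}G/n\big),\qquad \bar v=(\bar\mu,\bar q,\bar\kappa)=\mathbb E\hat v.$$
Since $\mathcal F(\hat w)\le\log2$ and $\|G\|\le1/\eta$, the vector $\hat v$ lies in the compact convex set $\mathcal V=\{\mu^2\le q\le C_0,\ 0\le\kappa\le C_0\}$, for a large constant $C_0$.

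At $b=(\lambda/\alpha_2,0)$ we have $\hat w=\sqrt{\alpha_2/p}\,\hat\theta(\lambda)$. Hence
$$\vartheta_n(\lambda)=\chi(\hat\mu,\hat q),\qquad \chi(\mu,q)=\alpha_2^{-1/2}\big(\sqrt{q-\mu^2},\ \mu/R\big).$$
Implicit differentiation gives
$$\nabla F=(\hat q/2,-\hat\mu),\qquad \nabla^2F=\begin{pmatrix}-\hat w^\top G\hat w&u^\top G\hat w\\u^\top G\hat w&-u^\top Gu\end{pmatrix}.\tag{2}$$
A superscript $(i)$ means that row $i$ is deleted while the factor $1/n$ is kept.

**Standard tools.** We use three facts.

1. We have $\|A\|\prec\sqrt n$. If $x$ and $B$ are independent of row $i$ and $\|x\|,\|B\|_F\prec r$, then $a_i^\top x\prec r$ and $a_i^\top Ba_i-\operatorname{tr}B\prec r$. These follow from [Ver18, Theorems 4.4.5, 2.6.3, 6.2.1], because $a_i=\pm\bar z_i$.
2. Suppose $X-X^{(i)}\prec1/n$ for each $i$, where $X^{(i)}$ does not depend on row $i$. Then $X-\mathbb EX\prec n^{-1/2}$, by Burkholder's inequality for the Doob martingale.
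3. For regular $\Phi$, the map $\Xi\mapsto\mathbb E\Phi(\mathsf N(0,\Xi))$ is smooth on the positive semidefinite cone, with gradient $\frac12\mathbb E\nabla^2\Phi$. This is the Gaussian interpolation formula.

**The scalar system.** Let $M_\kappa(t)=\min_x\{\ell(x)+(x-t)^2/(2\kappa)\}$, with $M_0=\ell$. Then $\psi_\kappa=-M_\kappa'\in(0,1)$ is the unique solution of $\psi=-\ell'(t+\kappa\psi)$. With $\ell''$ evaluated at $t+\kappa\psi$,
$$M_\kappa''=\frac{\ell''}{1+\kappa\ell''},\qquad \partial_\kappa\psi=-\psi M_\kappa'',\qquad \partial_\kappa M_\kappa=-\frac{\psi^2}2.$$
Repeated differentiation shows that $M$ and $\psi$ are regular on $\mathbb R\times[0,\infty)$.

Put $U=YZ_1$ and $N=YZ_2$, so that $N$ is standard normal and independent of $U$. For $v=(\mu,q,\kappa)$, write $s=\sqrt{q-\mu^2}$ and $S=\mu U+sN$. Define
$$f(x,t,\kappa)=\big(x\psi_\kappa(t),\ (t+\kappa\psi_\kappa(t))\psi_\kappa(t),\ \kappa M''_\kappa(t)\big),\qquad \Gamma(v)=\mathbb Ef(U,S,\kappa),$$
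$$\Lambda(v)=(\eta\mu-h,\ \eta q-h\mu,\ 1/\delta-\eta\kappa),\qquad \mathcal R=\Lambda-\Gamma.$$

To sum over a label, associate with a function $\phi$ the even and odd functions
$$\Phi^\pm_\phi(T_0,T_1,T_2)=\rho'(RT_0)\phi(T_1,T_2)\pm\rho'(-RT_0)\phi(-T_1,-T_2).$$
Then $\Gamma(v)=\mathcal G(\Xi(v),\kappa)$, where
$$\mathcal G(\Xi,\kappa)=\mathbb E\Phi^+_{f(\cdot,\cdot,\kappa)}(\mathsf N(0,\Xi)),\qquad \Xi(v)=\begin{pmatrix}1&\varrho&\varrho\mu\\\varrho&1&\mu\\\varrho\mu&\mu&q\end{pmatrix}.$$
In particular, $\Gamma$ has bounded derivatives on all of $\mathcal V$.

**Lemma 1.** *For every $\eta>0$ and $h\in\mathbb R$, the map $\mathcal R$ has a unique zero $v_\star(b)$ in $\{q\ge\mu^2,\kappa\ge0\}$. At this zero, $s_\star,\kappa_\star>0$, the Jacobian $\nabla\mathcal R$ is invertible, and*
$$\eta\mu-h=\mathbb E[U\psi_\kappa(S)],\qquad \eta+\mathbb EM_\kappa''(S)=\frac1{\delta\kappa},\qquad s^2=\delta\kappa^2\,\mathbb E\psi_\kappa(S)^2.\tag{3}$$
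*For $b\in\mathcal B$ and $v\in\mathcal V$, we have $\|v-v_\star\|\lesssim\|\mathcal R(v)\|$. At $b=(\lambda/\alpha_2,0)$, we have $\chi(\mu_\star,q_\star)=\vartheta_\star(\lambda)$ and $\kappa_\star=1/\gamma_\star$.*

**The empirical system.** Write $\hat\psi_i=-\ell'(a_i^\top\hat w)$. The stationarity condition is
$$\eta\hat w-hu=\frac1n\sum_i\hat\psi_ia_i.\tag{4}$$
Take its inner products with $u$ and $\hat w$, and use $\operatorname{tr}(GG^{-1})=p$. This gives the exact identity
$$\Lambda(\hat v)=\frac1n\sum_i\Upsilon_i,\qquad \Upsilon_i=\big(a_i^\top u\,\hat\psi_i,\ \ a_i^\top\hat w\,\hat\psi_i,\ \ \ell''(a_i^\top\hat w)\,a_i^\top Ga_i/n\big).\tag{5}$$
To expand the summands, define $t_i=a_i^\top\hat w^{(i)}$ and
$$\kappa_i=\frac{a_i^\top G^{(i)}a_i}n,\qquad Q_i=\kappa_i-\hat\kappa^{(i)},\qquad P_i=\sum_{j\ne i}\ell'''(a_j^\top\hat w^{(i)})\Big(\frac{a_j^\top G^{(i)}a_i}n\Big)^3.$$
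By the first standard fact, $Q_i,P_i\prec n^{-1/2}$.

**Lemma 2.** *The following hold.*

*(a) $\|\hat w-\hat w^{(i)}-\psi_{\kappa_i}(t_i)G^{(i)}a_i/n\|\prec1/n$.*

*(b) Each entry of $\hat w-\hat w^{(i)}$, $\hat v-\hat v^{(i)}$ and $\nabla^2F-\nabla^2F^{(i)}$ is $O_\prec(1/n)$.*

*(c) There are fixed regular functions $f^{[1]},f^{[2]}$ such that $\Upsilon_i=f+f^{[1]}Q_i+f^{[2]}P_i+O_\prec(1/n)$, with all three functions evaluated at $(a_i^\top u,t_i,\hat\kappa^{(i)})$.*

*(d) $n(F-F^{(i)})=M_{\kappa_i}(t_i)+O_\prec(n^{-1/2})$.*

Write $\bar w=\mathbb E\hat w$. Part (b) and the second standard fact give
$$\hat v-\bar v\prec n^{-1/2},\qquad \hat w_k-\bar w_k\prec n^{-1/2},\qquad \nabla^2F-\mathbb E\nabla^2F\prec n^{-1/2}.\tag{6}$$
Thus $\kappa_i-\bar\kappa\prec n^{-1/2}$, and part (a) gives
$$\hat\psi_i=\psi_{\bar\kappa}(t_i)+O_\prec(n^{-1/2}),\qquad a_i^\top\hat w=t_i+\bar\kappa\psi_{\bar\kappa}(t_i)+O_\prec(n^{-1/2}).\tag{7}$$
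Taking expectations in (4), we obtain
$$\eta\bar w_k=hu_k+\frac1n\sum_i\mathbb E[a_{ik}\psi_{\bar\kappa}(t_i)]+O(n^{-1/2}).\tag{8}$$

The next lemma shows that the estimator inherits the spread of the ground truth.

**Lemma 3.** *We have $\hat w^{(i)}_k,\hat w_k\prec|u_k|+n^{-1/2}$. Consequently, $\|\hat w^{(i)}\|_4^4,\|\hat w\|_4^4\prec\omega$.*

The last lemma of this subsection contains the cancellation of third moments.

**Lemma 4.** *Let $\phi$ be regular, and let $w_1,w_2$ be deterministic vectors of bounded norm. Put $\varpi=\omega+\|w_1\|_4^4+\|w_2\|_4^4$ and $\phi_i=\phi(a_i^\top w_1,a_i^\top w_2)$. The following hold, with constants that also depend on the bounds for $\phi,w_1,w_2$.*

*(a) Let $S_l=(u^\top w_l)U+N_l$, where $(N_1,N_2)$ is centered Gaussian, independent of $U$, and has the Gram matrix of $P_u^\perp w_1,P_u^\perp w_2$ as its covariance. Then $|\mathbb E\phi_i-\mathbb E\phi(S_1,S_2)|\lesssim\varpi$.*

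*(b) For symmetric $B$, we have $|\mathbb E[\phi_i\,(a_i^\top Ba_i-\operatorname{tr}B)/n]|\lesssim\|B\|\sqrt{\varpi/n}$.*

*(c) Suppose a matrix with at most $n$ rows $b_j$ has operator norm at most $D/\sqrt n$, and $|c_j|\le1$. Then $|\mathbb E[\phi_i\sum_jc_j(b_j^\top a_i)^3]|\lesssim D^3\sqrt{\varpi/n}$.*

### 3.2 Proof of Theorem 1(a)

**Step 1: Bounding the bias.** Substitute Lemma 2(c) into (5), and condition the $i$th summand on the other rows. Apply Lemma 4(b,c) with $(w_1,w_2)=(u,\hat w^{(i)})$ and $D=\|A^{(i)}\|/(\eta\sqrt n)\prec1$. By Lemma 3 and Hölder's inequality,
$$\Lambda(\bar v)=\frac1n\sum_i\mathbb Ef(a_i^\top u,t_i,\hat\kappa^{(i)})+O(\epsilon_n).\tag{9}$$
By Lemma 4(a), the $i$th expectation equals $\mathbb E\Gamma(\hat v^{(i)})+O(\omega)$.

We have $\mathbb E\hat v^{(i)}=\bar v+O(1/n)$ and $\mathbb E\|\hat v^{(i)}-\bar v\|^2\lesssim1/n$. Taylor's theorem therefore gives
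$$\mathbb E\Gamma(\hat v^{(i)})=\Gamma(\bar v)+O(1/n).\tag{10}$$
Hence $\mathcal R(\bar v)=O(\omega)$, and Lemma 1 yields
$$\sup_{b\in\mathcal B}\|\bar v-v_\star\|\lesssim\omega.\tag{11}$$

**Step 2: Uniform control in $\lambda$.** Let $\mathbb F_n=\sqrt n(F-\mathbb EF)$. The derivatives in (2) are deterministically bounded, so expectation and differentiation commute. By (6),
$$\nabla\mathbb F_n\prec1,\qquad \nabla^2\mathbb F_n\prec1.\tag{12}$$
Integrating in $\eta$ gives $\sup_\eta\|\nabla\mathbb F_n(\eta,0)\|\prec1$. Equivalently, $\sup_\lambda\|(\hat\mu,\hat q)-(\bar\mu,\bar q)\|\prec n^{-1/2}$.

By compactness, $s_\star$ is bounded below. Thus, throughout $\mathcal V$, the map $\chi$ differs from $\chi(\mu_\star,q_\star)$ by $O(\|v-v_\star\|)$. It differs from its linearization there by $O(\|v-v_\star\|^2)$. With (11), the first estimate gives the moment bound. The second bounds the bias by $C(\omega+\omega^2+1/n)\lesssim\omega$. ∎

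### 3.3 Proof of Theorem 1(b) and (c)

Assume $\omega\to0$. We prove a limit theorem for $\mathbb F_n$ and then differentiate it.

Fix $b_1,b_2\in\mathcal B$. In this subsection, $(\mu_l,s_l,\kappa_l)$ denotes the solution of (3) at $b_l$ and $\delta=\delta_\infty$, for $l=1,2$. For $|c|\le s_1s_2$, let $S_l=\mu_lU+N_l$, where $(N_1,N_2)$ is centered Gaussian and independent of $U$, with variances $s_l^2$ and covariance $c$. Define
$$\Theta(c)=\operatorname{Cov}\big(M_{\kappa_1}(S_1),M_{\kappa_2}(S_2)\big),\qquad J(c)=\Theta(c)-\frac{c^2}{2\delta\kappa_1\kappa_2}.$$

For $0\le m\le n$, form a second sample by keeping the first $m$ rows and independently redrawing the rest. Let $\hat w_1$ be the minimizer at $b_1$ for the original sample. Let $\hat w_2$ be the minimizer at $b_2$ for the second sample.

**Lemma 5.** *The function $J$ is strongly concave, uniformly in $b_1,b_2$. For $t\in[0,1]$, the equation*
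$$c=t\,\delta\kappa_1\kappa_2\,\Theta'(c)\tag{13}$$
*has a unique solution $c(t)\in[-s_1s_2,s_1s_2]$, which is Lipschitz in $t$. Uniformly in $i$ and $m$,*
$$\operatorname{Cov}_{a_i}\big(M_{\kappa_1}(a_i^\top\hat w_1^{(i)}),\,M_{\kappa_2}(a_i^\top\hat w_2^{(i)})\big)-\Theta(c(m/n))\to0\quad\text{in }L^1,$$
*where the covariance integrates only over $a_i$.*

**Step 1: Fluctuations of the minimum.** Let $\mathbb E_i$ denote conditional expectation given the first $i$ rows. Then $\mathbb F_n=n^{-1/2}\sum_iD_i$, with
$$D_i=n(\mathbb E_i-\mathbb E_{i-1})(F-F^{(i)}).$$
Lemma 2(d), (6) and (11) give $D_i\prec1$ and, uniformly in $i$,
$$D_i(b_1)=(\mathbb E_i-\mathbb E_{i-1})M_{\kappa_1}(a_i^\top\hat w_1^{(i)})+o_{L^2}(1).$$

Take $m=i$ in Lemma 5. Given the first $i-1$ rows, the variables $a_i,\hat w_1^{(i)},\hat w_2^{(i)}$ are independent. It follows that
$$\mathbb E_{i-1}[D_i(b_1)D_i(b_2)]=\Theta(c(i/n))+o_{L^1}(1).$$
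The averaged conditional covariances therefore converge in $L^1$ to
$$\mathcal K(b_1,b_2):=\int_0^1\Theta(c(t))\,dt=\Theta(c(1))-\frac{c(1)^2}{2\delta\kappa_1\kappa_2}=\max_{|c|\le s_1s_2}J(c).\tag{14}$$
The middle equality is integration by parts using (13). The last holds because $J'(c(1))=0$.

The bound $D_i\prec1$ gives the Lyapunov condition. By the martingale central limit theorem [HH80, Corollary 3.1], the finite-dimensional distributions of $\mathbb F_n$ converge to those of a centered Gaussian field $\mathbb F$ with kernel $\mathcal K$. The covariances converge as well.

**Step 2: Passing to derivatives.** Fix a unit vector $e$ and an interior point $b\in\mathcal B$. By (12),
$$\big\|\varepsilon^{-1}(\mathbb F_n(b+\varepsilon e)-\mathbb F_n(b))-\partial_e\mathbb F_n(b)\big\|_{L^2}\le C\varepsilon.$$
Hence the difference quotients of $\mathbb F$ are Cauchy in $L^2$ and define a Gaussian derivative $\partial_e\mathbb F$. Letting first $n\to\infty$ and then $\varepsilon\to0$ gives finite-dimensional convergence of $\nabla\mathbb F_n$ to $\nabla\mathbb F$.

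Also, (12) gives $\|\nabla\mathbb F_n(b)-\nabla\mathbb F_n(b')\|_{L^2}\lesssim\|b-b'\|$. Kolmogorov's criterion yields tightness along the segment $h=0$.

Linearize $\chi$ at $(\bar\mu,\bar q)$, which converges uniformly to $(\mu_\star,q_\star)$. The remainder, and its supremum over $\lambda$, is $O_\prec(1/n)$. By (2), we conclude that $\sqrt n(\vartheta_n-\mathbb E\vartheta_n)\Rightarrow W$, where
$$W(\lambda)=\nabla\chi(\mu_\star,q_\star)\begin{pmatrix}-\partial_h\mathbb F\\2\,\partial_\eta\mathbb F\end{pmatrix}\Bigg|_{b=(\lambda/\alpha_2,0)}.\tag{15}$$
If $\sqrt n\,\omega\to0$, part (a) allows centering at $\vartheta_\star$. This proves (b).

**Step 3: Identifying the covariance.** At $c=s_1s_2$, we may take $N_l=s_lN$. Write $\psi_l=\psi_{\kappa_l}(S_l)$. Gaussian interpolation and (3) give
$$J'(s_1s_2)=\mathbb E[\psi_1\psi_2]-\|\psi_1\|_{L^2}\|\psi_2\|_{L^2}.$$
Its absolute value is at most $\frac12\|\psi_1-\psi_2\|_{L^2}^2\lesssim\|b_1-b_2\|^2$. Strong concavity gives $0\le\max J-J(s_1s_2)\lesssim J'(s_1s_2)^2$. Therefore
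$$\mathcal K(b_1,b_2)=\operatorname{Cov}(\mathsf M_1,\mathsf M_2)-\frac{\alpha_2^2}{2\delta}(\gamma_1\sigma_1^2)(\gamma_2\sigma_2^2)+O(\|b_1-b_2\|^4).$$
Here $(\sigma_l,\xi_l,\gamma_l)$ is the critical point at $b_l$ of $L-h\mu$, with $\lambda=\alpha_2\eta$ and $\mu=\sqrt{\alpha_2}R\xi$. The variable $\mathsf M_l$ is $\mathsf M$ evaluated at this point.

The remainder does not affect limits of mixed second difference quotients on the diagonal. At $h=0$, the critical point has derivative $H^{-1}\nabla\mu$ in $h$ and $-\frac12H^{-1}\nabla q$ in $\eta$, where $q=\alpha_2(\sigma^2+R^2\xi^2)$. So $(-\partial_h\mathbb F,2\partial_\eta\mathbb F)$ has covariance
$$(\nabla\mu,\nabla q)^\top H^{-1}\Sigma H^{-1}(\nabla\mu,\nabla q).$$
Since $\chi$ inverts the map $(\sigma,\xi)\mapsto(\mu,q)$, (15) gives $\operatorname{Cov}W(\lambda)=V(\lambda)$.

**Step 4: Nondegeneracy.** Any square-integrable function $X$ of the independent rows satisfies $\operatorname{Var}X\ge\sum_i\operatorname{Var}\mathbb E[X\mid a_i]$. Apply this to linear combinations of values of $\mathbb F_n$. Lemma 2(d) and Lemma 5 with $m=0$ show that $\mathcal K-\Theta(0)$ is a positive semidefinite kernel in $(b_1,b_2)$.

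Now $\Theta(0)$ is the covariance of the two conditional means given $U$. Taking difference quotients in a direction $e\neq0$ at $h=0$, we get
$$\operatorname{Var}(\partial_e\mathbb F)\ge\operatorname{Var}\varphi(U),\qquad \varphi(x)=\mathbb E\Big[(\dot\mu x+\dot sN)\psi+\frac{\dot\kappa}2\psi^2\Big],\qquad \psi=\psi_{\kappa_\star}(\mu_\star x+s_\star N).$$
Dots denote derivatives of the solution along $e$. They are not all zero, because $\nabla\mu$ and $\nabla q$ are linearly independent.

We have $\mu_\star\ne0$. Otherwise (3) would give $\mathbb EU\cdot\mathbb E\psi=0$, although $\mathbb EU=\varrho\,\mathbb E[g\tanh(Rg/2)]>0$.

Suppose that $\operatorname{Var}\varphi(U)=0$. Since $U$ has a positive density, $\varphi$ is constant. The bounds $\psi_\kappa(t)\le e^{-t}$ and $1-\psi_\kappa(t)\le e^{t+\kappa}$ show that
$$\varphi(x)\to0\ \text{ as }\mu_\star x\to+\infty,\qquad \varphi(x)-\dot\mu x-\dot\kappa/2\to0\ \text{ as }\mu_\star x\to-\infty.$$
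Thus $\varphi=0$ and $\dot\mu=\dot\kappa=0$. Finally, $\mathbb E[N\psi]=-s_\star\mathbb EM''_{\kappa_\star}<0$ forces $\dot s=0$, a contradiction. This proves (c). ∎

### 3.4 Proof of Theorem 2

Take $h=0$. All implicit constants below are independent of $\beta\in[0,1/2]$.

**Step 1: Expanding the system.** Write $w=\hat w^{(i)}$. Given the other rows and the signs $\iota_{ik}$, the vector $T=(u^\top\bar x_i,u^\top\bar z_i,w^\top\bar z_i)$ is Gaussian. Its covariance is
$$\Xi(\hat v^{(i)})+\beta\sum_k\iota_{ik}\Xi_k,\qquad \Xi_k=\operatorname{Cov}(u_kg,\ u_kZ_1,\ w_kZ_1).$$
Here $\|\Xi_k\|\lesssim u_k^2+w_k^2$, so $\sum_k\|\Xi_k\|^2\prec\omega$.

Expand $\mathcal G$ to second order in $\Xi$ and average over the signs. The linear term vanishes. By Khintchine's inequality, the remainder has mean $O(\beta^3\omega^{3/2})$. Equations (9) and (10) become
$$\mathcal R(\bar v)=\frac{\beta^2}{2n}\sum_{i,k}\mathbb E\,\nabla_\Xi^2\mathcal G\big(\Xi(\hat v^{(i)}),\hat\kappa^{(i)}\big)[\Xi_k,\Xi_k]+O(\beta^3\omega+\epsilon_n).\tag{16}$$
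In particular, $\|\bar v-v_\star\|\lesssim\beta^2\omega+\epsilon_n$.

**Step 2: Identifying the leading term.** We claim that
$$w_k=\mu_\star u_k+O_\prec(\beta|u_k|+n^{-1/2}).\tag{17}$$
For $\phi(x,t)=\psi_{\kappa_\star}(t)$, put $A_0=\mathbb E\partial_{T_0}\Phi_\phi^-$ and $A_2=-\mathbb E\partial_{T_2}\Phi_\phi^-\ge0$. Both expectations are under $\mathsf N(0,\Xi(v_\star))$.

The conditional covariance of $T$ is $\Xi(v_\star)+O_\prec(\beta+n^{-1/2})$, and $\bar\kappa=\kappa_\star+O(\beta+n^{-1/2})$. In (8), sum over the label and apply Gaussian integration by parts conditionally. With (6) and Lemma 3, this gives
$$(\eta+A_2)\bar w_k=\varrho A_0u_k+O(\beta|u_k|+n^{-1/2}).$$
Integration by parts in the first equation of (3) gives $(\eta+A_2)\mu_\star=\varrho A_0$. Since $w_k-\bar w_k\prec n^{-1/2}$, claim (17) follows.

Let $\Xi^\circ=\operatorname{Cov}(g,Z_1,\mu_\star Z_1)$. By (17),
$$\Xi_k-u_k^2\Xi^\circ\prec\beta u_k^2+|u_k|n^{-1/2}+1/n.$$
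We also have $\Xi_k\prec u_k^2+1/n$ and $\sum_k|u_k|^3\le\sqrt\omega$. Replacing $\Xi_k$ by $u_k^2\Xi^\circ$, and $\hat v^{(i)}$ by $v_\star$, therefore changes the sum over $k$ in (16) by $O(\beta\omega+\epsilon_n)$.

Define
$$\Omega=\nabla^2_\Xi\mathcal G(\Xi(v_\star),\kappa_\star)[\Xi^\circ,\Xi^\circ],\qquad d=\tfrac12\nabla\mathcal R(v_\star)^{-1}\Omega.$$
Linearizing first $\mathcal R$ and then $\chi$ at the solution yields
$$\mathbb E\vartheta_n-\vartheta_\star=\beta^2\omega\,\nabla\chi(\mu_\star,q_\star)\binom{d_1}{d_2}+O(\beta^3\omega+\epsilon_n).\tag{18}$$

**Step 3: The coefficient is not identically zero.** Fix $\delta=\delta_\infty$. Define $U_\tau$ like $U$, with $(g,Z_1)$ multiplied by $\sqrt\tau$. The matrix $\Xi(v_\star)+(\tau-1)\Xi^\circ$ is the covariance of $(\sqrt\tau g,\ \sqrt\tau Z_1,\ \mu_\star\sqrt\tau Z_1+s_\star Z_2)$. Hence
$$\Omega=\partial_\tau^2\big|_{\tau=1}\,\mathbb Ef(U_\tau,\ \mu_\star U_\tau+s_\star N,\ \kappa_\star).$$

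We first check that $d$ is real analytic in $\eta\in(0,\infty)$. As functions of $(\mu,s,\kappa)$, both $\Gamma$ and $\Omega$ have the form
$$\iint f(x,t,\kappa)\,\frac{e^{-(t-\mu x)^2/(2s^2)}}{s\sqrt{2\pi}}\,P(x)\,dt\,dx,\qquad |P(x)|\lesssim e^{-x^2/4}.$$
Here $P$ is the density of $U_\tau$, or its second derivative in $\tau$, at $\tau=1$.

The function $\ell'$ is bounded and holomorphic on a strip, and $1+\kappa\ell''\ge1$ on the real line. By the implicit function theorem, $\psi_\kappa(t)$ and $M''_\kappa(t)$ extend boundedly and holomorphically in $\kappa$ near each positive value, uniformly in real $t$. The integrals are therefore analytic for $s,\kappa>0$. By Lemma 1, so are $v_\star(\eta)$ and $d(\eta)$.

Suppose $d_1=d_2=0$ on a nondegenerate interval, and hence for all $\eta>0$. The third and first rows of $\nabla\mathcal R\,d=\Omega/2$ read
$$-(\eta+\partial_\kappa\Gamma_3)d_3=\Omega_3/2,\qquad -(\partial_\kappa\Gamma_1)d_3=\Omega_1/2.$$
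As $\eta\to\infty$, (3) gives $v_\star\to0$. Since $\Omega$ and $\partial_\kappa\Gamma$ stay bounded, these equations imply $d_3\to0$ and then $\Omega_1\to0$.

On the other hand, $f_1(x,0,0)=x/2$, so
$$\Omega_1\to\frac12\partial_\tau^2\big|_{\tau=1}\mathbb EU_\tau=\frac\varrho2\,\partial_\tau^2\big|_{\tau=1}\mathbb E\big[\sqrt\tau g\tanh(R\sqrt\tau g/2)\big]<0.$$
The strict inequality follows from
$$x\tanh x=\sum_{j\ge1}\frac{8x^2}{(2j-1)^2\pi^2+4x^2},$$
whose terms have negative second derivatives as functions of $x^2$. This is a contradiction.

**Step 4: Conclusion.** Choose $\lambda_0\in[K_1,K_2]$ at which $(d_1,d_2)\ne0$. By continuity in $\delta$, the coefficient in (18) stays bounded away from zero for large $n$. For a small fixed $\beta>0$, the norm of (18) is then at least
$$2c\omega-C'\sqrt{\omega/n}\ge c\omega-C/n.\qquad∎$$

### 3.5 Proof of Corollary 1

(a) The upper bound is Theorem 1(a). Under the Gaussian design, rotation invariance makes the law of $\vartheta_n$ independent of the direction of $\theta_0$. Applying Theorem 1(b,c) to a constant vector thus gives a lower bound $cn^{-1/2}$ for every $\theta_0$. Theorem 2 gives the lower bound $c\omega-C/n$. Averaging these two bounds proves the claim.

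(b) Since $\|u\|_\infty^4\le\omega\le\|u\|_\infty^2$, the condition is equivalent to $\omega\to0$. Theorem 1(a) gives sufficiency. Theorem 2 gives necessity, because $\vartheta_n$ is bounded and convergence in probability implies convergence of means.

(c) The condition is equivalent to $\sqrt n\,\omega\to0$, which suffices by Theorem 1(b). Conversely, suppose (1) holds throughout the class. Then $\omega\to0$ by part (b), so $\sqrt n(\vartheta_n-\mathbb E\vartheta_n)$ has the same limit. This forces $\sqrt n(\mathbb E\vartheta_n(\lambda_0)-\vartheta_\star(\lambda_0))\to0$. Theorem 2 then gives $\sqrt n\,\omega\to0$. ∎

## 4 Discussion

The single quantity $\omega$ governs the worst-case accuracy of Gaussian universality in this model. When $\omega=o(n^{-1/2})$, two imputation schemes with the same $(\alpha_c,\alpha_2)$ share both their limiting errors and the law of their leading fluctuations.

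The converse concerns the class as a whole. A particular design can do better, as the Gaussian design does.

The proofs use independent sub-Gaussian entries and a penalty bounded away from zero. The cancellation of third moments also uses the absence of an intercept. Extensions to the unpenalized estimator and to multiple imputation are not covered here.

## A Properties of the asymptotic loss: Proof of Lemma 1

In the coordinates $(\mu,s,\kappa)=(\sqrt{\alpha_2}R\xi,\sqrt{\alpha_2}\sigma,1/\gamma)$, the function $L-h\mu$ becomes
$$\tilde L=\frac\eta2(\mu^2+s^2)-h\mu-\frac{s^2}{2\delta\kappa}+\mathbb EM_\kappa(S).$$
We have $2\kappa^2\partial_\kappa\tilde L=s^2/\delta-\mathbb E(\kappa\psi_\kappa(S))^2$. The function $\kappa\psi_\kappa(t)$ increases from $0$ to $\infty$, with derivative $\psi/(1+\kappa\ell'')>0$. So for $s>0$ there is a unique critical $\kappa$, and it is a nondegenerate maximum.

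The maximal value is
$$\Psi(\mu,s)=\frac\eta2(\mu^2+s^2)-h\mu+\inf_{\|\Delta\|_{L^2}\le s/\sqrt\delta}\mathbb E\ell(\mu U+sN+\Delta).$$
Indeed, $\tilde L\le\Psi$ by the definition of $M_\kappa$. Equality holds at the critical $\kappa$, with $\Delta=\kappa\psi_\kappa(S)$. The formula also gives the supremum when $s=0$.

The infimum is a partial minimum of a jointly convex function over a convex cone. Thus the continuous function $\Psi$ is $\eta$-strongly convex. Its minimizer has $s>0$, since the constant choice $\Delta=s/\sqrt\delta$ gives an upper bound with slope $\mathbb E\ell'(\mu U)/\sqrt\delta<0$ at $s=0$.

It follows that $\tilde L$ has exactly one critical point with $s,\kappa>0$. Its Hessian is invertible, because $\partial_\kappa^2\tilde L<0$ and the Schur complement is $\nabla^2\Psi\succeq\eta I$.

Gaussian integration by parts gives
$$\mathcal R=\Big(\partial_\mu\tilde L,\ \ \mu\partial_\mu\tilde L+s\partial_s\tilde L+2\kappa\partial_\kappa\tilde L,\ \ -\frac\kappa s\partial_s\tilde L\Big).$$
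For $s,\kappa>0$, this is an invertible linear transformation of $\nabla\tilde L$. There is therefore a unique interior zero, it is nondegenerate, and it satisfies (3).

There are no boundary zeros. At $\kappa=0$ we have $\mathcal R_3=1/\delta$. At $s=0<\kappa$ we have $\mathcal R_2-\mu\mathcal R_1=-\kappa\,\mathbb E\psi^2<0$.

Finally, $\|v-v_\star\|\lesssim\|\mathcal R(v)\|$ holds near $v_\star$ by invertibility of the Jacobian, and elsewhere on $\mathcal V$ by compactness. Both bounds are uniform, since $(b,\delta,R,\varrho)$ ranges over a compact set. ∎

## B Leave-one-out estimates

### B.1 Proof of Lemma 2

Fix $i$ and abbreviate
$$a=a_i,\quad w=\hat w^{(i)},\quad G_0=G^{(i)},\quad \pi=\psi_{\kappa_i}(t_i),\quad c_j=\ell'''(a_j^\top w),\quad e_j=a_j^\top G_0a/n.$$
Sums exclude $j=i$ unless indicated otherwise. By independence, $e_j\prec n^{-1/2}$. The estimates below also apply to a sample from which another row has already been deleted.

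**Part (a).** Let $\tilde w=w+\pi G_0a/n$. Then $\ell'(a^\top\tilde w)=-\pi$. Since $\nabla\mathcal F^{(i)}(w)=0$,
$$\nabla\mathcal F(\tilde w)=\frac1n\sum_ja_j\big[\ell'(a_j^\top w+\pi e_j)-\ell'(a_j^\top w)-\ell''(a_j^\top w)\pi e_j\big].$$
Its norm is at most $Cn^{-1}\|A\|(\sum_je_j^4)^{1/2}\prec1/n$. Strong convexity gives $\|r\|\prec1/n$ for $r=\hat w-\tilde w$, proving (a).

**Consequences of (a).** We have $\|\hat w-w\|\prec n^{-1/2}$ and $\|Ar\|\prec n^{-1/2}$. For $j\ne i$, put
$$d_j=a_j^\top(\hat w-w)=\pi e_j+a_j^\top r,\qquad \Delta_j=\ell''(a_j^\top\hat w)-\ell''(a_j^\top w).$$
Taylor's theorem gives
$$d_j,\Delta_j\prec n^{-1/2},\qquad \Delta_j=\pi c_je_j+r'_j,\qquad \Big(\sum_jr_j'^2\Big)^{1/2}\prec n^{-1/2}.\tag{19}$$

Let $E=n^{-1}\sum_j\Delta_ja_ja_j^\top$, and set
$$\tilde G=(G_0^{-1}+E)^{-1}=\nabla^2\mathcal F^{(i)}(\hat w)^{-1},\qquad \tilde\kappa=a^\top\tilde Ga/n.$$
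Then
$$\|\tilde Ga-G_0a\|\lesssim\|EG_0a\|\le\|A\|\Big(\sum_j\Delta_j^2e_j^2\Big)^{1/2}\prec1.\tag{20}$$
The Sherman–Morrison formula gives $Ga=\tilde Ga/(1+\ell''(a^\top\hat w)\tilde\kappa)$.

Let $x\in\{u,\hat w,u+\hat w\}$, and let $x_0$ be the same expression with $w$ in place of $\hat w$. Then
$$|a^\top Gx|\le|a^\top G_0x_0|+\|G_0a\|\|x-x_0\|+\|\tilde Ga-G_0a\|\|x\|\prec1.\tag{21}$$

**Part (b).** By (a), the inner product of $\hat w-w$ with any bounded vector independent of row $i$ is $O_\prec(1/n)$. Together with $\|\hat w-w\|^2\prec1/n$, this handles $\hat w_k$, $\hat\mu$ and $\hat q$.

Next take $B=I/n$ or $B=x_0x_0^\top$. For all $j\le n$, set $g_j=a_j^\top G_0BG_0a_j/n$. We claim that $g_j\prec1/n$. This is immediate for $B=I/n$. For the other choice, use independence when $j=i$, and use (21) for the sample without row $i$ when $j\ne i$.

Put $\Delta_i=\ell''(a^\top\hat w)$ and $E_+=n^{-1}A^\top\operatorname{diag}(\Delta)A$. Then
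$$G-G_0=-G_0E_+G_0+G_0E_+GE_+G_0.$$
The second term contributes to $\operatorname{tr}B(G-G_0)$ at most $1/\eta$ times
$$\operatorname{tr}(BG_0E_+^2G_0)\le\frac{\|A\|^2}n\sum_{j\le n}\Delta_j^2g_j\prec\frac1n.\tag{22}$$
By (19), the first term contributes the negative of
$$\Delta_ig_i+\sum_jr_j'g_j+\pi\,a^\top\Big(\frac1nG_0\sum_jc_jg_ja_j\Big).$$
The first two summands are $O_\prec(1/n)$. The vector in parentheses is independent of row $i$ and has norm $O_\prec(1/n)$. Hence $\operatorname{tr}B(G-G_0)\prec1/n$. This handles $\hat\kappa$ and gives $x_0^\top(G-G_0)x_0\prec1/n$.

Finally, (22) gives $\|E_+G_0x_0\|\prec n^{-1/2}$. Therefore
$$(\hat w-w)^\top Gx_0=(\hat w-w)^\top G_0x_0-(\hat w-w)^\top GE_+G_0x_0\prec1/n.$$
It follows that $x^\top Gx-x_0^\top G_0x_0\prec1/n$. Polarization and (2) prove the claim for $\nabla^2F$.

**Part (c).** Expand the identity $\nabla\mathcal F^{(i)}(\hat w)=\hat\psi_ia/n$ around $w$, and multiply by $a^\top G_0$:
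$$\kappa_i\hat\psi_i=a^\top\hat w-t_i+\frac12\sum_jc_je_jd_j^2+O\Big(\sum_j|e_j||d_j|^3\Big).$$
The remainder is $O_\prec(1/n)$. Replacing $d_j^2$ by $\pi^2e_j^2$ costs at most
$$\|Ar\|\Big(\sum_je_j^2(d_j+\pi e_j)^2\Big)^{1/2}\prec1/n.$$
Consequently,
$$\hat t:=a^\top\hat w-\kappa_i\hat\psi_i=t_i-\pi^2P_i/2+O_\prec(1/n).$$
The resolvent identity, (19) and (20) similarly give
$$\tilde\kappa=\kappa_i-\sum_j\Delta_je_j^2+O_\prec(1/n)=\kappa_i-\pi P_i+O_\prec(1/n).$$

The equation defining $\psi$ shows that $\hat\psi_i=\psi_{\kappa_i}(\hat t)$ exactly, and $a^\top\hat w=\hat t+\kappa_i\hat\psi_i$. The third coordinate of $\Upsilon_i$ is $\ell''\tilde\kappa/(1+\ell''\tilde\kappa)$, with $\ell''$ evaluated at $a^\top\hat w$. Thus $\Upsilon_i$ is a regular function of $(a^\top u,\hat t,\kappa_i,\tilde\kappa)$.

Expand this function to first order at $(a^\top u,t_i,\hat\kappa^{(i)},\hat\kappa^{(i)})$, where its value is $f$. Since $P_i,Q_i\prec n^{-1/2}$ and $\pi=\psi_{\hat\kappa^{(i)}}(t_i)+O_\prec(n^{-1/2})$, part (c) follows.

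**Part (d).** Taylor expansion of $\mathcal F^{(i)}$ at its minimizer gives
$$n(F-F^{(i)})=\ell(a^\top\hat w)+\frac n2(\hat w-w)^\top G_0^{-1}(\hat w-w)+O\Big(\sum_j|d_j|^3\Big).$$
By (a) and $\|G_0^{-1}\|\prec1$, this equals $\ell(t_i+\kappa_i\pi)+\kappa_i\pi^2/2+O_\prec(n^{-1/2})$. The leading expression is $M_{\kappa_i}(t_i)$. ∎

### B.2 Proof of Lemma 3

Fix $k$ and set $t^\circ=\sum_{j\ne k}a_{ij}\hat w_j^{(i)}$. By (6) and Lemma 2(b),
$$t_i=t^\circ+a_{ik}\bar w_k+O_\prec(n^{-1/2}).$$
Since $\psi_{\bar\kappa}$ is decreasing and Lipschitz,
$$\mathbb E[a_{ik}\psi_{\bar\kappa}(t_i)]=\mathbb E[a_{ik}\psi_{\bar\kappa}(t^\circ)]-c_{ik}\bar w_k+O(n^{-1/2})$$
for some $c_{ik}\ge0$. The first term on the right equals
$$\sum_{y=\pm1}\mathbb E\Big[y\bar z_{ik}\,\rho'(yRu^\top\bar x_i)\,\psi_{\bar\kappa}\Big(y\sum_{j\ne k}\bar z_{ij}\hat w_j^{(i)}\Big)\Big].$$
Deleting $u_k\bar x_{ik}$ from the argument of $\rho'$ changes this by $O(|u_k|)$. The resulting expression is zero by independence.

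Equation (8) now gives
$$\Big(\eta+\frac1n\sum_ic_{ik}\Big)|\bar w_k|\lesssim|u_k|+n^{-1/2}.$$
The coordinate bounds follow from (6) and Lemma 2(b). Summing fourth powers and using $p/n^2\lesssim\omega$ completes the proof. ∎

## C Auxiliary proofs for universality

### C.1 Proof of Lemma 4

Suppress the row index and write $\Phi^\pm=\Phi^\pm_\phi$. Set
$$T=\sum_k\zeta_k,\qquad \zeta_k=(u_k\bar x_k,\ w_{1k}\bar z_k,\ w_{2k}\bar z_k),\qquad l_k=|u_k|+|w_{1k}|+|w_{2k}|.$$
The $\zeta_k$ are independent and centered, with $\zeta_k\prec l_k$. Moreover,
$$\sum_kl_k^2\lesssim1,\qquad \sum_kl_k^3\lesssim\sqrt\varpi,\qquad \sum_kl_k^4\lesssim\varpi.$$

A *hybrid* is obtained from $T$ by deleting some summands and replacing some others by independent Gaussians with the same covariance. Hybrids have uniformly bounded moments of all orders. Hölder's inequality therefore controls all Taylor remainders below.

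Replacing one summand by its Gaussian counterpart changes the mean of a regular function by $O(l_k^3)$. An odd function has mean zero under a centered Gaussian law. Hence
$$|\mathbb E\Phi(T')|\lesssim\sqrt\varpi\qquad\text{for every hybrid }T'\text{ and every odd regular }\Phi.\tag{23}$$

**Part (a).** Summing over the label gives $\mathbb E\phi_i=\mathbb E\Phi^+(T)$. The fully Gaussian version of this expression is $\mathbb E\phi(S_1,S_2)$.

Replace the summands one at a time. The $k$th difference is
$$\tfrac16\big\langle\mathbb E\nabla^3\Phi^+(T'),\ \mathbb E\zeta_k^{\otimes3}\big\rangle+O(l_k^4)$$
for a hybrid $T'$. Since $\nabla^3\Phi^+$ is odd, (23) bounds this by $C(l_k^3\sqrt\varpi+l_k^4)$. Summing over $k$ gives $O(\varpi)$.

**Part (b).** We must bound $n^{-1}\mathbb E[\Phi^+(T)(\bar z^\top B\bar z-\operatorname{tr}B)]$.

For a diagonal term, expand around $T-\zeta_k$ and apply (23) to $\nabla\Phi^+$:
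$$|\mathbb E[(\bar z_k^2-1)\Phi^+(T)]|\lesssim l_k\sqrt\varpi+l_k^2.$$
Since $\sum_kl_k\lesssim\sqrt n$, the diagonal contributes $O(\|B\|\sqrt{\varpi/n})$.

For $k\ne m$, centering allows us to replace $\Phi^+(T)$ in $\mathbb E[\bar z_k\bar z_m\Phi^+(T)]$ by its mixed difference in $\zeta_k,\zeta_m$. With $\bar\zeta_k=\mathbb E[\bar z_k\zeta_k]$, Taylor's theorem gives
$$\mathbb E[\bar z_k\bar z_m\Phi^+(T)]=\bar\zeta_k^\top\,\mathbb E\nabla^2\Phi^+(T)\,\bar\zeta_m+O\big(l_kl_m(l_k+l_m)\big).$$
Weighted by $B_{km}$, the leading terms sum to $O(\|B\|)$, because $\sum_k\|\bar\zeta_k\|^2\lesssim1$. So do the errors, because $\sum_m|B_{km}|l_m\lesssim\|B\|$. The off-diagonal contribution is therefore $O(\|B\|/n)$, which suffices.

**Part (c).** Let $P(z)=\sum_jc_j(b_j^\top z)^3$. This function is odd, so the required expectation is
$$\mathbb E[\Phi^-(T)P(\bar z)]=\mathbb E\Phi^-(T)\,\mathbb EP(\bar z)+\operatorname{Cov}\big(\Phi^-(T),P(\bar z)\big).$$
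We have $|\mathbb EP(\bar z)|\lesssim\sum_j\|b_j\|^3\le D^3/\sqrt n$. By (23), the first term is $O(D^3\sqrt{\varpi/n})$. It remains to prove $\operatorname{Var}P(\bar z)\lesssim D^6/n^2$.

Let $z^{[k]}$ be $\bar z$ with coordinate $k$ set to zero. Since $\sum_jb_{jk}^2\le D^2/n$, both $\partial_k^2P(z^{[k]})$ and $\partial_k^3P$ are $O_\prec(D^3n^{-3/2})$. Expanding in coordinate $k$ and using independence gives
$$\mathbb E\big(P(\bar z)-P(z^{[k]})\big)^2\lesssim\mathbb E\big(\partial_kP(z^{[k]})\big)^2+\frac{D^6}{n^3}\lesssim\mathbb E\big(\partial_kP(\bar z)\big)^2+\frac{D^6}{n^3}.$$
Furthermore,
$$\mathbb E\|\nabla P(\bar z)\|^2\le\frac{9D^2}n\sum_j\mathbb E(b_j^\top\bar z)^4\lesssim\frac{D^6}{n^2}.$$
The Efron–Stein inequality proves the variance bound. ∎

### C.2 Proof of Lemma 5

**The fixed point.** Write $\psi_l=\psi_{\kappa_l}(S_l)$. Gaussian interpolation gives
$$\Theta'(c)=\mathbb E[\psi_1\psi_2],\qquad \Theta''(c)=\mathbb E[M''_{\kappa_1}(S_1)M''_{\kappa_2}(S_2)].$$
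By Cauchy–Schwarz, the bound $0\le\kappa M_\kappa''\le1$, and (3),
$$0\le\delta\kappa_1\kappa_2\Theta'(c)\le s_1s_2,\qquad 0\le\delta\kappa_1\kappa_2\Theta''(c)\le\prod_{l=1}^2(1-\delta\eta_l\kappa_l)^{1/2}<1.$$
The right side of (13) is therefore a contraction of $[-s_1s_2,s_1s_2]$, uniformly in $t,b_1,b_2$. This proves the claims about $c(t)$ and $J$.

**The overlap.** By Lemma 2(a), deleting a shared row from both samples changes $\hat w_1^\top\hat w_2$ by $O_\prec(1/n)$. The same holds when an unshared row is deleted from one sample. There are at most $2n$ independent rows, so the overlap is within $O_\prec(n^{-1/2})$ of its mean.

Take any subsequence along which $m/n\to t$ and $\mathbb E[\hat w_1^\top\hat w_2]\to\mu_1\mu_2+c$. Cauchy–Schwarz on $u^\perp$ gives $|c|\le s_1s_2$. By (4),
$$\eta_1\hat w_1^\top\hat w_2-h_1u^\top\hat w_2=-\frac1n\sum_j\ell'(a_j^\top\hat w_1)\,a_j^\top\hat w_2.$$
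For $j\le m$, apply (7) to both estimators. For $j>m$, apply it only to the first, since $\hat w_2$ is independent of $a_j$.

Taking expectations and using Lemmas 3 and 4(a), together with (6) and (11), gives
$$\eta_1(\mu_1\mu_2+c)-h_1\mu_2=\mathbb E[\psi_1S_2]+t\kappa_2\,\mathbb E[\psi_1\psi_2].$$
Gaussian integration by parts and (3) yield
$$\mathbb E[\psi_1S_2]=\mu_2(\eta_1\mu_1-h_1)-c\Big(\frac1{\delta\kappa_1}-\eta_1\Big).$$
Substitution gives (13), so $c=c(t)$. Since the subsequence was arbitrary,
$$\max_{0\le m\le n}\mathbb E\big|\hat w_1^\top\hat w_2-\mu_1\mu_2-c(m/n)\big|\to0.$$

Deleting row $i$ from both samples changes the Gram matrix of $(u,\hat w_1,\hat w_2)$ by $O_\prec(1/n)$. Finally, apply Lemma 4(a), conditionally on the remaining rows, to $M_{\kappa_1}$, to $M_{\kappa_2}$, and to their product. By Lemma 3 the errors are $O_\prec(\omega)$, which proves the covariance statement. ∎
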